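\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\SO}{\mathsf{SO}}
\newcommand{\hx}{\hat{x}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hrho}{\hat{\rho}}
\newcommand{\tx}{\tilde{x}}
\newcommand{\est}{\textnormal{est}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\Sync}{Sync}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{An exact and optimally stable spectral algorithm for multi-reference alignment over $\SO(2)$}
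\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-reference alignment (MRA) over $\SO(2)$, a signal is estimated from noisy copies that are rotated by angles drawn from an unknown distribution. The spectral algorithm of Drozatz, Bendory, and Sharon has an error floor when the Toeplitz matrix of this distribution is not circulant. We give a polynomial-time spectral algorithm with no error floor. For real signals with non-vanishing Fourier coefficients, it is exact whenever the first two moments determine the signal. Its error is at most linear in the error of the second moment, for perturbations of any size and structure. For nearly flat power spectra, the stability constant is optimal in the following sense: for every distribution, it is at most a universal multiple of the best constant that any estimator attains at a bandwidth one percent smaller. For two broad classes of distributions, the bounds match at the same bandwidth and have a closed form. The guarantee extends to images with arbitrary radial bandwidths.
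\end{abstract}

\section{Introduction}

Let $x$ be a real bandlimited signal on the circle, or a real bandlimited image on the disc, and suppose that we observe
\begin{equation}\label{eqn:mra}
 y_i=g_i\cdot x+\varepsilon_i,\qquad i=1,\ldots,n.
\end{equation}
The rotations $g_i\in\SO(2)$ are hidden and are drawn independently from an unknown distribution $\rho$. The terms $\varepsilon_i$ are independent white Gaussian noise of variance $\sigma^2$. The task is to estimate $x$ up to a global rotation.

This is an instance of multi-reference alignment (MRA)~\cite{bandeira2014}, a model motivated by single-particle cryo-electron microscopy (cryo-EM)~\cite{bendory2020}. At high noise, its sample complexity is set by the first moment order that identifies the signal~\cite{abbe2019,perry2019}. For cyclic shifts, Abbe et al.~\cite{abbe2019} showed that two moments suffice when $\rho$ is aperiodic, and gave a spectral algorithm.

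Drozatz, Bendory, and Sharon~\cite{drozatz2025} proposed two algorithms for $\SO(2)$. Their frequency marching algorithm is exact on population moments when no Fourier coefficient of $\rho$ vanishes, but they give no stability bound for it. Their spectral algorithm treats the Toeplitz matrix of $\rho$ as if it were circulant. For a signal of bandwidth $B$ and \emph{exact} moments, their main theorem~\cite[Theorem II.4]{drozatz2025} bounds its squared error by
\begin{equation}\label{eqn:old}
 2(2B+1)P_{\max}\Big[1-\sqrt{1-S_B(\hrho)/\delta_\kappa^2}\Big].
\end{equation}
Here $P_{\max}$ is the peak of the power spectrum, $S_B(\hrho)$ is the squared distance from the Toeplitz matrix to the circulant matrices, and $\delta_\kappa$ is an eigenvalue gap. The theorem assumes non-vanishing signal coefficients, a simple eigenvalue, a sign condition on the output, and $S_B(\hrho)\le\delta_\kappa^2$. The bias is real: Section~\ref{sec:examples} gives a smooth distribution for which that algorithm loses almost half of the signal's energy.

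We avoid the circulant approximation. Comparing the second moment with a shifted copy of itself cancels the phases of $\hrho$ and leaves an angular synchronization problem. We solve this problem by an eigenvector computation for many shifts, and then merge the solutions. Section~\ref{sec:1D} treats signals and Section~\ref{sec:2D} treats images.

\textbf{Contribution.}
Theorem~\ref{thm:main} replaces~\eqref{eqn:old} by a bound that is proportional to the squared error of the second moment, and so vanishes on exact moments. It needs no small-perturbation assumption. Of the four hypotheses above it keeps only the first, and it covers every distribution for which two moments identify the signal (Proposition~\ref{prop:exact}). Theorem~\ref{thm:optimal} shows that its dependence on $B$ and $\rho$ is optimal, in a sense made precise there.

Later work on MRA includes a sequential approximation of maximum likelihood~\cite{kreymer2026}, a deconvolution method for a functional model~\cite{alghattas2025}, and frequency marching over $\SO(3)$~\cite{bendory2026}. The results closest to ours concern the calibration of sensor arrays, where a Toeplitz matrix is also conjugated by an unknown diagonal matrix. The cancellation above, with a shift by one, is due to Paulraj and Kailath~\cite{paulraj1985}, and an asymptotically optimal weighting appears in~\cite{weiss2020}. Eldar, Liao, and Tang~\cite{eldar2020} gave a rank condition that suffices for uniqueness. Our graph condition is its counterpart for real signals, and we show that it is also necessary. They proved a sensitivity bound for a method that reads the phases from the first subdiagonal only, and noted that the method using all diagonals suffers from unresolved phase wrapping. Our analysis handles all diagonals and arbitrary wrapping. To our knowledge, a global stability bound with a matching lower bound was not known in either setting.

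We use the eigenvector method for synchronization~\cite{singer2011}, with an error estimate of the kind proved in~\cite{bandeira2013,filbir2021}. The merging step is in the spirit of Hyers' theorem on nearly additive maps~\cite{hyers1941}; a related unwrapping problem arises for the bispectrum~\cite{dou2024}. Lemma~\ref{lem:fourier} can be read as a quantitative form of the Fine--Wilf periodicity theorem~\cite{fine1965}.

\section{1-D MRA over $\SO(2)$}\label{sec:1D}

Let $x(\theta)=\sum_{k=-B}^B\hx[k]e^{\iota k\theta}$, where $\iota=\sqrt{-1}$, $B\ge2$, and $\hx[-k]=\hx[k]^*$. Put $N=2B+1$. Rotation by $\varphi$ maps $\hx$ to $\Phi_\varphi\odot\hx$, where $\Phi_\varphi[k]=e^{-\iota k\varphi}$ and $\odot$ is the entrywise product. The noise coefficients obey the same conjugation rule as $\hx$ and have covariance $\sigma^2\I$. We allow $\rho$ to be any probability measure, and write $r_d=\E e^{-\iota d\varphi}=2\pi\hrho[d]$. Throughout this section $\hx$ is \emph{non-vanishing}, that is,
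\[
 0<P_{\min}:=\min_k|\hx[k]|^2\le\max_k|\hx[k]|^2=:P_{\max}.
\]

Taking expectations in~\eqref{eqn:mra} gives the moments $M_1=\E\hy_i$ and $M_2=\E\hy_i\hy_i^*$~\cite[Lemma II.1]{drozatz2025}:
\begin{equation}\label{eqn:moments}
 M_1[k]=r_k\hx[k],\qquad M_2=M+\sigma^2\I,\qquad M[k,l]=r_{k-l}\,\hx[k]\hx[l]^*.
\end{equation}
We are given a Hermitian matrix $M_{2,\est}$ and a vector $M_{1,\est}$ with real zeroth entry, for example the empirical moments. We set $E=M_{2,\est}-M_2$. Since $M_2$ does not distinguish $\hx$ from $-\hx$, we measure the error by
\begin{equation}\label{eqn:dist}
 \dist(\hx',\hx)=\min_{s=\pm1}\min_\varphi\|\hx'-s\,\Phi_\varphi\odot\hx\|,
\end{equation}
and address the sign $s$ separately. We write $\sgn z=z/|z|$, with $\sgn0=1$, and $\langle f,g\rangle=\sum_kf[k]g[k]^*$. The letters $c$ and $C$ denote positive universal constants.

For a finite sequence $f$, let $\nabla_df$ be the sequence of all differences $f[k+d]-f[k]$ that are defined. Given weights $a_d\ge0$, put
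\[
 \cE_a(f)=\sum_{d\ge1}a_d^2\|\nabla_df\|^2,\qquad \Var f=\min_{z\in\C}\sum_k|f[k]-z|^2 .
\]
A \emph{palindrome} is a sequence equal to its reversal. For $m\ge2$, let $\lambda_m(a)$ be the minimum of $\cE_a(f)/\Var f$ over non-constant palindromes of length $2m$. Equivalently, $\lambda_m(a)$ is the second smallest Laplacian eigenvalue of the graph on $\{1,\ldots,m\}$ in which the edge $\{k,l\}$ has weight $a_{|k-l|}^2+a_{k+l-1}^2$. Our bounds are stated in terms of
\begin{equation}\label{eqn:Lambda}
 \Lambda(a)=\max_{2B/3\le m\le B}\Big(\frac{B+1-m}{B}\Big)^2\min\{1,\lambda_m(a)\}\le1 .
\end{equation}
For the weights $a_d=|r_d|$ we write simply $\cE$, $\lambda_m$, and $\Lambda_B(\rho)$.

\subsection{Spectral Algorithm}

Let $u=\sgn\hx$ be the vector of Fourier phases, and let
\[
 w_j[k]=u[k+j]u[k]^*,\qquad -B\le k\le B-j.
\]
Because the signal is real, $w_j$ is a palindrome. By~\eqref{eqn:moments}, if $r_d\ne0$, then
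\begin{equation}\label{eqn:cancel}
 w_j[k+d]=\sgn M[k+j+d,k+j]\,\big(\sgn M[k+d,k]\big)^*\,w_j[k].
\end{equation}
These relations do not involve the phases of $\hrho$, and we use them to estimate $w_j$ up to a scalar. To do so, consider a quadratic form
\begin{equation}\label{eqn:H}
 \cH(f)=\sum_{d\ge1}a_d^2\sum_k\big|f[k+d]-z_{d,k}f[k]\big|^2,\qquad|z_{d,k}|=1,
\end{equation}
on a space $\cV$ that consists either of all sequences of a given length or of the palindromes among them. We denote by $\Sync_\cV(\cH)$ the entrywise $\sgn$ of an eigenvector for the smallest eigenvalue of $\cH$ on $\cV$.

The vector $w_1$ alone determines $u$ up to a rotation and a sign, but multiplying its entries accumulates errors. Algorithm~\ref{alg:spectral} therefore uses the shifts $j=1,\ldots,L$, with $L$ chosen from the data. It reconciles their unknown scalars through the identity $w_i\star w_j=w_{i+j}$, where $(f\star g)[k]=f[k]g[k+i]$ when $f$ has length $N-i$.

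\begin{algorithm}
\caption{A multi-shift spectral algorithm for the 1-D model}\label{alg:spectral}
\textbf{Input:} $M_{1,\est}$, $M_{2,\est}$, and $\sigma$\qquad\textbf{Output:} $\hx_\est$, $\hrho_\est$
\begin{enumerate}
\item Set $Y=M_{2,\est}-\sigma^2\I$, $p[k]=\sqrt{\max\{Y[k,k],0\}}$, and $Z=\sgn Y$ entrywise.
\item For $1\le d\le2B$, let $a_d$ be a median over $k$ of $|Y[k+d,k]|/(p[k+d]p[k])$, reading a ratio with zero denominator as $0$. Let $m$ attain the maximum in $\Lambda(a)$. Set $J=B+1-m$ and $L=2J-1$.
\item Let $v_0$ be the all-ones vector of length $N$. For $j=1,\ldots,L$, define $v_j$ as follows. If $j$ is even, set $v_j=v_{j-1}\star v_1$. If $j$ is odd, set $v_j=\Sync_\cV(\cH_j)$, where $\cV$ is the space of palindromes indexed by $-B,\ldots,B-j$ and
\[
 \cH_j(f)=\sum_{d<2m}a_d^2\sum_k\big|f[k+d]-Z[k+j+d,k+j]Z[k+d,k]^*f[k]\big|^2 .
\]
If $j\ge3$ is odd, also multiply $v_j$ by a unit scalar so that $\langle v_j,v_{j-1}\star v_1\rangle\ge0$.
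\item Let $h_j=\min\{j,L-j\}$ and $\omega_0=1$. For $1\le j<L$, set
\[
 \omega_j=\sgn\langle v_j\star v_j,\,v_{j-h_j}\star v_{j+h_j}\rangle,\qquad \Omega_j=\sum_{i=1}^j\Arg(\omega_i\omega_{i-1}^*),
\]
with $\Arg\in(-\pi,\pi]$. Solve $2\beta_j-\beta_{j-h_j}-\beta_{j+h_j}=\Omega_j$, $1\le j<L$, with $\beta_0=\beta_L=0$.
\item Set $\tx=\Sync_{\C^N}(\cH)$, where $\cH(f)=\sum_{j=1}^L\sum_k|f[k+j]-e^{-\iota\beta_j}v_j[k]f[k]|^2$.
\item Multiply $\tx$ by a unit scalar so that $\sum_k\tx[k]\tx[-k]\ge0$ and $M_{1,\est}[0]\operatorname{Re}\tx[0]\ge0$.
\item Return $\hx_\est=p\odot\tx$ and $\hrho_\est[d]=\frac{a_d}{2\pi}\sgn\sum_kY[k+d,k]\tx[k+d]^*\tx[k]$ for $1\le d\le2B$.
\end{enumerate}
\end{algorithm}

The algorithm has no tuning parameters and is defined for every input; ties are broken arbitrarily. Its cost is dominated by $O(B)$ Hermitian eigenvalue problems of size $O(B)$.

We first consider exact moments. Let $G_B(\rho)$ be the graph on $\{1,\ldots,B\}$ that joins $k\ne l$ when $\hrho[k-l]\ne0$ or $\hrho[k+l-1]\ne0$.

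\begin{prop}\label{prop:exact}
The graph $G_B(\rho)$ is connected if and only if $\Lambda_B(\rho)>0$. In that case, given $M_1$ and $M_2$, Algorithm~\ref{alg:spectral} recovers $\hx$ and $\hrho[1],\ldots,\hrho[2B]$ exactly, up to a global rotation. Otherwise, there are a real signal $\hx'$ with $\dist(\hx',\hx)>0$ and a distribution $\rho'$ that produce the same first two moments.
\end{prop}

The proof is in Appendix~\ref{app:exact}. Our main result concerns arbitrary inputs.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $B\ge2$, every non-vanishing $\hx$, every $\rho$ with $\Lambda_B(\rho)>0$, and every Hermitian $M_{2,\est}$, the output of Algorithm~\ref{alg:spectral} satisfies
\begin{equation}\label{eqn:main}
 \dist(\hx_\est,\hx)^2\le C\,\frac{P_{\max}}{P_{\min}^2}\,\frac{\|M_{2,\est}-M_2\|_F^2}{\Lambda_B(\rho)} .
\end{equation}
If the right-hand side is less than $|\hx[0]|^2$ and $M_{1,\est}[0]\hx[0]>0$, then the minimum in~\eqref{eqn:dist} is attained at $s=1$.
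\end{theorem}

Appendix~\ref{app:main} contains the proof. The matrix $E$ may combine sampling error with outliers or a misspecified noise covariance. For the empirical moments,
\[
 \E\|E\|_F^2\le\frac{\E\|\hy_1\|^4}{n}\le\frac{8(\|\hx\|^4+3N^2\sigma^4)}{n}.
\]
Hence, for all $n$ and $\sigma$,
\begin{equation}\label{eqn:samples}
 \E\dist(\hx_\est,\hx)^2\le C\,\frac{P_{\max}}{P_{\min}^2}\,\frac{B^2(P_{\max}+\sigma^2)^2}{\Lambda_B(\rho)\,n}.
\end{equation}

\subsection{Optimality of the Bound}

We now compare Algorithm~\ref{alg:spectral} with all estimators based on the two moments. Fix $\rho$ and a bandwidth $b\ge2$, and let $\nu$ be the uniform distribution. Consider the real $b$-bandlimited signals with $1\le|\hx[k]|^2\le2$, and the distributions $\rho_t=(\rho+t\nu)/(1+t)$ with $0\le t\le1$. Let $K_b(\rho)\in[0,\infty]$ be the infimum of all $K$ for which some estimator satisfies
\begin{equation}\label{eqn:K}
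 \dist(\hx_\est,\hx)^2\le K\big(\|M_{1,\est}-M_1\|^2+\|M_{2,\est}-M_2\|_F^2\big)
\end{equation}
for all these signals and distributions and all inputs. This estimator may depend on $\rho$, and its running time is unrestricted. Since $\Lambda_B(\rho_t)\ge\Lambda_B(\rho)/4$, Algorithm~\ref{alg:spectral} satisfies~\eqref{eqn:K} at bandwidth $B$ with $K=C/\Lambda_B(\rho)$, without knowing $\rho$.

We also define
\begin{equation}\label{eqn:Delta}
 \Delta_m=\min_{\pi/B\le t\le\pi-\pi/B}\ \sum_{d=1}^m|r_d|^2\,|1-e^{\iota dt}|^2 .
\end{equation}
The sum is $\pi$ times the squared $L^2$ distance between $\rho$ and its rotation by $t$, after both are truncated to bandwidth $m$. Thus $\Delta_m$ measures how far $\rho$ is from having a rotational symmetry other than the half turn.

\begin{theorem}\label{thm:optimal}
For every distribution $\rho$, the following hold, with the convention $1/0=\infty$.
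\begin{enumerate}
\item For every integer $b\ge2$ with $B/2\le b<B$,
\[
 c\,K_B(\rho)\le\frac1{\Lambda_B(\rho)}\le C\Big(\frac{B}{B-b}\Big)^4K_b(\rho).
\]
\item For every integer $m$ with $2B/3\le m\le B$,
\[
 K_B(\rho)\ge c\Big(1+\frac1{\Delta_{2B}}\Big),\qquad
 \frac1{\Lambda_B(\rho)}\le C\Big(\frac{B}{B+1-m}\Big)^2\Big(1+\frac1{\Delta_m}\Big).
\]
\end{enumerate}
\end{theorem}

Taking $b=\lfloor0.99B\rfloor$ gives the statement in the abstract. Some loss of bandwidth is unavoidable in part 1, as Section~\ref{sec:examples} shows. For many distributions, including the wrapped Gaussian and von Mises families, no loss is needed.

\begin{coro}\label{cor:sharp}
Suppose that $\hrho[d]=0$ for $0.9B<d\le2B$, or that $|\hrho[d]|$ is non-increasing for $1\le d\le2B$. Then $K_B(\rho)$, $1/\Lambda_B(\rho)$, and $1+1/\Delta_{2B}$ agree up to universal factors.
\end{coro}

Both statements are proven in Appendix~\ref{app:optimal}. Part 2 with $m=B$ also gives a simple test for exact recovery. It suffices that the set $\{1\le d\le B:\hrho[d]\ne0\}$ has greatest common divisor $1$ or $2$, because then $\Delta_B>0$.

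\section{2-D MRA over $\SO(2)$}\label{sec:2D}

We use the Fourier--Bessel model of~\cite[Section III]{drozatz2025}. The coefficients of angular frequency $k$ form a vector $\hx_k\in\C^{Q_{|k|}}$, with $\hx_{-k}=\overline{\hx_k}$, and rotation by $\varphi$ multiplies $\hx_k$ by $e^{-\iota k\varphi}$. The debiased second moment has blocks $M[k,l]=r_{k-l}\hx_k\hx_l^*$. Let $P_{\min}$ and $P_{\max}$ be the smallest and largest values of $\|\hx_k\|^2$, and define $\dist$ as before. We assume that the Hermitian matrix $Y=M_{2,\est}-\sigma^2\I$ satisfies $Y[-k,-l]=\overline{Y[k,l]}$. Empirical moments have this symmetry, and imposing it by averaging does not increase $\|E\|_F$.

The 2-D algorithm is a reduction to Algorithm~\ref{alg:spectral}. For $k\ge0$, let $b_k$ be a leading unit left singular vector of the $k$-th block row of $Y$. By the symmetry, we may take $b_0$ real and set $b_{-k}=\overline{b_k}$. Run Algorithm~\ref{alg:spectral} with $Y'[k,l]=b_k^*Y[k,l]b_l$ in place of $Y$, and with $b_0^*M_{1,\est}[0]$ in place of $M_{1,\est}[0]$. If its output is $z_\est$, return the image with coefficient vectors $z_\est[k]\,b_k$.

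\begin{theorem}\label{thm:2D}
If $P_{\min}>0$ and $\Lambda_B(\rho)>0$, then this estimate satisfies~\eqref{eqn:main}, with a universal constant that does not depend on $Q_0,\ldots,Q_B$. Given exact moments, it equals a rotation of the image.
\end{theorem}

The proof is in Appendix~\ref{app:2D}. The 2-D spectral bound of~\cite{drozatz2025} requires equal radial bandwidths and that no coefficient vanishes. Here one non-zero coefficient per angular frequency is enough.

\section{Examples}\label{sec:examples}

The following examples are computed exactly, for the signal with $\hx[k]=1$ for all $k$.

\emph{The error floor.} Let $\rho(\theta)=(1+2\alpha\cos\theta)/2\pi$ with $0<\alpha\le1/2$. Then $M$ is tridiagonal, with eigenvalues $1+2\alpha\cos\frac{\pi l}{N+1}$, $1\le l\le N$. The spectral algorithm of~\cite{drozatz2025} selects the most isolated eigenvalue, which has $l=B+1$. Its eigenvector $(\sin\frac{\pi i}{2})_{i=1}^N$ has $B$ zero entries, so the relative squared error is at least $B/(2B+1)$, even with exact moments. Their frequency marching algorithm divides by $M_1[2]=0$. Algorithm~\ref{alg:spectral} is exact, and by Corollary~\ref{cor:sharp} its stability constant has the optimal order $B^2/\alpha^2$.

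\emph{A vanishing first subdiagonal.} Let $\rho(\theta)=(1+2\alpha\cos2\theta)/2\pi$ and $B\ge3$. Now $r_1=0$, so methods that march along the first subdiagonal do not apply. Here $\Delta_{2B}=4\alpha^2\sin^2(\pi/B)$. Algorithm~\ref{alg:spectral} is again exact, with a constant of optimal order $B^2/\alpha^2$.

\emph{The loss of bandwidth.} Let $B=3$, and let $r_3$ and $r_5$ be the only non-zero $r_d$ with $d\ge1$. Vertex $2$ of $G_3(\rho)$ is isolated, so $\Lambda_3(\rho)=0$. However, an estimator that knows $\rho$ can synchronize $u$ directly along the path $1,-2,3,0,-3,2,-1$, so $K_3(\rho)<\infty$ by Lemma~\ref{lem:sync}. Hence $1/\Lambda_B$ cannot be bounded by a multiple of $K_B$ for all $\rho$.

\emph{The sign.} Let $\rho$ mix a point mass at $0$, of weight $B^{-1/2}$, with $\nu$. Then $\lambda_m=2m/B$, so $\Lambda_B(\rho)\ge1/9$. Negate every coefficient of $\hx$ except $\hx[0]$. The two moments move by a total squared distance of $24$. Yet the squared distance from the new signal to every rotation of $\hx$ is at least $\lfloor B/2\rfloor$, because $\max\{|1+z|,|1+z^2|\}\ge1$ when $|z|=1$. So no estimator satisfies~\eqref{eqn:main} with $s=1$ for all inputs, even if $M_1$ is used.

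\section{Vision: Stable algorithms for cryo-EM}

Moments estimated from cryo-EM data contain systematic errors as well as sampling noise, so guarantees that hold for arbitrary perturbations are natural there. We have obtained such a guarantee for $\SO(2)$. The next step would be an analog of~\eqref{eqn:cancel} for $\SO(3)$, where two moments are known to identify generic signals with at least three radial shells~\cite{bendory2026}.

Three questions remain over $\SO(2)$. Our optimality statements concern worst-case perturbations, and we do not claim that~\eqref{eqn:samples} has the best dependence on $B$ for pure sampling noise. We have not determined the best dependence on $P_{\max}/P_{\min}$. Finally, signals with vanishing Fourier coefficients are not covered.

\appendices

\section{Three Auxiliary Lemmas}

The first lemma is a variant of known estimates for the eigenvector method~\cite{bandeira2013,filbir2021}. We prove the form that we need.

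\begin{lemma}\label{lem:sync}
Let $\cH$ and $\cV$ be as in~\eqref{eqn:H}, and suppose that $\cE_a(f)\ge\lambda\Var f$ on $\cV$, with $\lambda>0$. For every $w\in\cV$ with unit-modulus entries, there is a unit scalar $\gamma$ such that
\[
 \|\Sync_\cV(\cH)-\gamma w\|\le8\sqrt{\cH(w)/\lambda}.
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the length of the sequences and $\delta=\sqrt{\cH(w)/\lambda}$. Scale the eigenvector $f$ so that $\|f\|^2=\ell$; then $\cH(f)\le\cH(w)$. All entrywise operations below preserve $\cV$.

Since $\cE_a(|f|)\le\cH(f)$, the sequence $|f|$ is within $\delta$ of its mean $\mu$. Comparing norms gives $\sqrt\ell\,|\mu-1|\le\delta$, and so $\||f|-1\|\le2\delta$. Put $g=f/\max\{1,|f|\}$. Then $\|g-\sgn f\|\le2\delta$. Projection onto the unit disc is $1$-Lipschitz and commutes with unit scalars, so $\cH(g)\le\cH(f)$. As $|g|\le1$,
\[
 \big|g[k+d]w[k+d]^*-g[k]w[k]^*\big|\le|g[k+d]-z_{d,k}g[k]|+|w[k+d]-z_{d,k}w[k]| .
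\]
Hence $\cE_a(g\odot\overline w)\le4\cH(w)$, and $\|g-zw\|\le2\delta$ for some $z\in\C$. It follows that $\|\sgn f-zw\|\le4\delta$, and comparing norms gives $\sqrt\ell\,|1-|z||\le4\delta$. Take $\gamma=\sgn z$.
\end{proof}

\begin{lemma}\label{lem:band}
If $s_d\ge0$, $s_0=0$, and $s_{d+d'}\le s_d+s_{d'}$, then $\sum_{d\le KL}s_d^2\le K^3\sum_{j\le L}s_j^2$ for all positive integers $K,L$. Consequently, for a sequence $f$ of length $\ell\ge L$,
\begin{equation}\label{eqn:band}
 \sum_{j=1}^L\|\nabla_jf\|^2\ge\frac{L^3}{8\ell^2}\Var f .
\end{equation}
\end{lemma}

\begin{proof}
We have $d=\sum_{i=0}^{K-1}\lfloor(d+i)/K\rfloor$, so $s_d^2\le K\sum_is_{\lfloor(d+i)/K\rfloor}^2$. For $d\le KL$, every index on the right is at most $L$. For fixed $i$, each index arises from at most $K$ values of $d$. This proves the first claim. Apply it with $s_d=\|\nabla_df\|$ and $K=\lceil\ell/L\rceil\le2\ell/L$, and use $\ell\Var f=\sum_d\|\nabla_df\|^2$.
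\end{proof}

It is convenient to view a palindrome of length $2m$ as an even function on $H_m=\{\pm\frac12,\ldots,\pm(m-\frac12)\}$.

\begin{lemma}\label{lem:mono}
If $2\le m\le m'\le3m/2$, then $\lambda_{m'}(a)\ge\lambda_m(a)/163$ for all weights $a$.
\end{lemma}

\begin{proof}
Assume that $\lambda_m(a)>0$ and put $s=m'-m\le m/2$. Let $f$ be even on $H_{m'}$, and let $\delta^2=\cE_a(f)/\lambda_m(a)$. After subtracting a constant, the norm of $f$ on $H_m$ is at most $\delta$.

The function $g(y)=f(y+s)+f(y-s)$ is even on $H_m$, and $\cE_a(g)\le4\cE_a(f)$. So $\|g-z\|\le2\delta$ for a constant $z$. On $H_{m-s}$, which contains at least half of $H_m$, the norm of $g$ is at most $2\delta$. Thus $|z|\sqrt{2m}\le4\sqrt2\,\delta$, and $\|g\|\le8\delta$.

For $m<y<m'$ we have $f(y)=g(y-s)-f(y-2s)$, with both arguments in $H_m$. The norm of $f$ on these points is therefore at most $9\delta$, and $\Var f\le(1+2\cdot81)\delta^2$.
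\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The linear system in Step 4 always has a unique solution. Indeed, one of $j\pm h_j$ equals $0$ or $L$, so every sequence $\gamma$ with $\gamma_0=\gamma_L=0$ satisfies
\begin{equation}\label{eqn:maxprinciple}
 \max_j|\gamma_j|\le\max_{1\le j<L}|2\gamma_j-\gamma_{j-h_j}-\gamma_{j+h_j}| .
\end{equation}
We will also use the elementary inequality
\begin{equation}\label{eqn:sgn}
 |z'|\,|\sgn z-\sgn z'|\le2|z-z'| .
\end{equation}

By scaling, assume that $P_{\min}=1$. Write $\xi=\|E\|_F$ and $\Lambda=\Lambda_B(\rho)$. The main task is to show that
\begin{equation}\label{eqn:phases}
 \dist(\tx,u)\le C\xi/\sqrt\Lambda .
\end{equation}
Let $\tau\le52^{-2}$ be a universal constant, to be fixed below. If $\xi^2>\tau B\Lambda$, then~\eqref{eqn:phases} follows from $\|\tx-u\|^2\le4N$. We therefore assume that $\xi^2\le\tau B\Lambda$.

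\subsection{The weights}

Let $e_d^2=(N-d)^{-1}\sum_k|E[k+d,k]|^2$, so that $\sum_d(N-d)e_d^2\le\xi^2$. We claim that
\begin{equation}\label{eqn:median}
 \tfrac23|r_d|-6e_d\le a_d\le2|r_d|+6e_d\qquad\text{whenever }N-d\ge32\xi^2 .
\end{equation}
At most $4\xi^2$ indices have $|E[k,k]|>1/2$. They affect at most $8\xi^2\le(N-d)/4$ entries of the $d$-th diagonal. At most $(N-d)/9$ entries have $|E[k+d,k]|>3e_d$. For each remaining entry, $p[k+d]p[k]$ lies between $1/2$ and $3/2$ times $|\hx[k+d]\hx[k]|\ge1$. The corresponding ratio in Step 2 therefore lies in the interval~\eqref{eqn:median}. These entries are a strict majority, which proves the claim.

Let $m_*$ attain the maximum in $\Lambda$, and put $J_*=B+1-m_*\le B$. Then $\xi^2\le\tau J_*\min\{1,\lambda_{m_*}\}$. For $d<2m_*$ we have $N-d\ge2J_*$. So~\eqref{eqn:median} applies, and $\sum_{d<2m_*}e_d^2\le\xi^2/(2J_*)$. Let $f$ be a palindrome of length $2m_*$ with mean zero and unit norm. From $|r_d|\le\frac32a_d+9e_d$ and $\|\nabla_df\|\le2$, we get
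\[
 \sqrt{\lambda_{m_*}}\le\sqrt{\cE(f)}\le\tfrac32\sqrt{\cE_a(f)}+\frac{18\,\xi}{\sqrt{2J_*}}\le\tfrac32\sqrt{\cE_a(f)}+\tfrac14\sqrt{\lambda_{m_*}} .
\]
Hence $\lambda_{m_*}(a)\ge\lambda_{m_*}/4$, and $\Lambda(a)\ge\Lambda/4$.

From now on, $m$, $J$, and $L$ are the values chosen in Step 2, and $\mu=\lambda_m(a)$. We have shown that
\begin{equation}\label{eqn:chosen}
 (J/B)^2\min\{1,\mu\}\ge\Lambda/4,\qquad\text{and so}\qquad\xi^2\le4\tau J\min\{1,\mu\}.
\end{equation}
In particular, \eqref{eqn:median} holds for all $d<2m$.

\subsection{The individual shifts}

Put $F_d[k]=Z[k+d,k]-(\sgn r_d)\,u[k+d]u[k]^*$. Then $|F_d[k]|\le2$, and~\eqref{eqn:sgn} gives $|r_d||F_d[k]|\le2|E[k+d,k]|$. By~\eqref{eqn:median}, $a_d|F_d[k]|\le4|E[k+d,k]|+12e_d$ for $d<2m$. Therefore
\[
 \sum_{d<2m}a_d^2\|F_d\|^2\le(16\xi)^2 .
\]
The factor $\sgn r_d$ cancels as in~\eqref{eqn:cancel}, so
\[
 \big|w_j[k+d]-Z[k+j+d,k+j]Z[k+d,k]^*w_j[k]\big|\le|F_d[k+j]|+|F_d[k]| .
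\]
Thus $\cH_j(w_j)\le(32\xi)^2$.

For odd $j\le L$, the length $N-j$ is even and lies between $2m$ and $2B\le3m$. Discarding the weights with $d\ge2m$ does not change $\lambda_m(a)$. By Lemma~\ref{lem:mono}, Lemma~\ref{lem:sync} applies to $\cH_j$ with $\lambda=\mu/163$. For even $j$, the errors of $v_{j-1}$ and $v_1$ add. We conclude that there are unit scalars $c_j$, with $c_0=1$, such that
\begin{equation}\label{eqn:eta}
 \|v_j-c_jw_j\|\le\eta:=C_1\xi/\sqrt\mu,\qquad0\le j\le L,
\end{equation}
where $C_1=6656$. Put $\epsilon=\eta/\sqrt N$. By~\eqref{eqn:chosen}, $\epsilon\le2C_1\sqrt\tau$. We now fix $\tau$ so that $\epsilon\le1/22$.

\subsection{Aligning the scalars}

Let $i,j,i',j'\in\{0,\ldots,L\}$ satisfy $i+j=i'+j'\le4B/3$. The vector $v_i\star v_j$ has length $\ell=N-i-j\ge N/3$ and is within $2\eta$ of $c_ic_jw_{i+j}$. The same holds for $i',j'$. Hence
\[
 \big|\ell^{-1}\langle v_i\star v_j,v_{i'}\star v_{j'}\rangle-c_ic_jc_{i'}^*c_{j'}^*\big|\le4\eta/\sqrt\ell\le7\epsilon<1 .
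\]
So this inner product is non-zero, and its argument is within $\arcsin(7\epsilon)\le11\epsilon$ of the argument of $c_ic_jc_{i'}^*c_{j'}^*$. Since $L\le2B/3+1$ and $B\ge2$, this applies to every inner product in Steps 3 and 4.

For $2\le j\le L$, Step 3 ensures that $\langle v_j\star v_0,v_{j-1}\star v_1\rangle\ge0$. We can therefore write
\[
 c_j=c_1^{\,j}e^{\iota\phi_j},\qquad\phi_0=\phi_1=0,\qquad|\phi_j-\phi_{j-1}|\le11\epsilon,
\]
with real $\phi_j$. The numbers $\phi_j$ themselves need not be small.

Put $D_j=2\phi_j-\phi_{j-h_j}-\phi_{j+h_j}$. Then $\omega_j=e^{\iota(D_j+\zeta_j)}$ with $|\zeta_j|\le11\epsilon$ and $D_0=\zeta_0=0$. The indices $j-h_j$ and $j+h_j$ are non-decreasing in $j$, and their sum increases by $2$ at each step. Hence $|D_j-D_{j-1}|\le44\epsilon$, and consecutive values of $D_j+\zeta_j$ differ by at most $66\epsilon<\pi$. The unwrapping in Step 4 is thus correct: $\Omega_j=D_j+\zeta_j$ as real numbers.

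The sequence $\gamma_j=\beta_j-\phi_j+j\phi_L/L$ vanishes at $0$ and $L$, and satisfies $2\gamma_j-\gamma_{j-h_j}-\gamma_{j+h_j}=\zeta_j$. By~\eqref{eqn:maxprinciple}, $|\gamma_j|\le11\epsilon$. Define $\alpha$ by $e^{\iota\alpha}=c_1e^{\iota\phi_L/L}$. Then $e^{-\iota\beta_j}c_j=e^{\iota j\alpha}e^{-\iota\gamma_j}$, and~\eqref{eqn:eta} gives
\begin{equation}\label{eqn:aligned}
 \|e^{-\iota\beta_j}v_j-e^{\iota j\alpha}w_j\|\le12\eta,\qquad1\le j\le L .
\end{equation}

\subsection{Recovering the signal}

Let $u'=\Phi_{-\alpha}\odot u$. By~\eqref{eqn:aligned}, the form in Step 5 satisfies $\cH(u')\le144L\eta^2$. By~\eqref{eqn:band}, Lemma~\ref{lem:sync} applies with $\lambda=L^3/(8N^2)$. Using $L\ge J$ and~\eqref{eqn:chosen}, we find a unit scalar $\gamma$ with
\[
 \delta:=\|\tx-\gamma u'\|\le\frac{CN\eta}{L}\le\frac{CB\xi}{J\sqrt\mu}\le\frac{C\xi}{\sqrt\Lambda}.
\]
Step 6 changes only $\gamma$. Since $u'[k]u'[-k]=1$, the non-negative number $N^{-1}\sum_k\tx[k]\tx[-k]$ is within $2\delta/\sqrt N$ of $\gamma^2$. By~\eqref{eqn:sgn}, $|1-\gamma^2|\le4\delta/\sqrt N$. One of $|1-\gamma|$ and $|1+\gamma|$ is at least $1$, so the other is at most $4\delta/\sqrt N$. Hence $\dist(\tx,u)\le5\delta$, which proves~\eqref{eqn:phases}.

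Finally, $|p[k]-|\hx[k]||\le|E[k,k]|/|\hx[k]|\le|E[k,k]|$. Therefore
\[
 \dist(\hx_\est,\hx)\le\xi+\sqrt{P_{\max}}\,\dist(\tx,u).
\]
As $\Lambda\le1\le P_{\max}$, this gives~\eqref{eqn:main}. If $M_{1,\est}[0]\hx[0]>0$, then Step 6 ensures that $|\hx_\est[0]+\hx[0]|\ge|\hx[0]|$. This excludes $s=-1$ when the bound is less than $|\hx[0]|^2$.\hfill$\square$

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

The graph $G_B(\rho)$ is connected exactly when $\lambda_B>0$. By Lemma~\ref{lem:mono}, this is equivalent to $\Lambda_B(\rho)>0$. In that case, Theorem~\ref{thm:main} with $E=0$ gives $\hx_\est=\Phi_\varphi\odot\hx$ for some $\varphi$. Also $a_d=|r_d|$, so Step 7 returns $e^{\iota d\varphi}\hrho[d]$.

Suppose that $\lambda_B=0$. Then there is a non-constant real palindrome $f[-B],\ldots,f[B-1]$ with $\nabla_df=0$ whenever $r_d\ne0$. Define $\theta[0]=0$ and $\theta[k+1]=\theta[k]+f[k]$. The sequence $\theta$ is odd, and $\theta[k+d]-\theta[k]$ does not depend on $k$ whenever $r_d\ne0$. For $t>0$, the matrix
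\[
 R'[k,l]=r_{k-l}\,e^{-\iota t(\theta[k]-\theta[l])}
\]
is therefore Toeplitz. It has unit diagonal and is positive semidefinite, being unitarily equivalent to $(r_{k-l})$.

By the Carath\'eodory--Toeplitz theorem~\cite{grenander1958}, every such matrix has the form $R'[k,l]=\int e^{-\iota(k-l)\varphi}\,d\rho'(\varphi)$ for a probability measure $\rho'$. The real signal $\hx'=e^{\iota t\theta}\odot\hx$ and the distribution $\rho'$ have the moments~\eqref{eqn:moments}. For small $t$ the sequence $e^{\iota tf}$ is not constant, so $\hx'$ is not of the form $\pm\Phi_\varphi\odot\hx$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:optimal} and Corollary~\ref{cor:sharp}}\label{app:optimal}

We write $K_b=K_b(\rho)$. The inequality $cK_B\le1/\Lambda_B(\rho)$ was derived after~\eqref{eqn:K}. The other inequalities rest on two lemmas.

\begin{lemma}\label{lem:lower}
We have $K_b\ge1/12$. If $K_b<\infty$, then every odd real sequence $\theta[-b],\ldots,\theta[b]$ satisfies $\|\theta\|^2\le CK_b\,\cE(\theta)$.
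\end{lemma}

\begin{proof}
Take two admissible signals with their distributions, and let $D$ be the Euclidean distance between their pairs of moments. Giving the estimator the midpoint shows that
\begin{equation}\label{eqn:twopoint}
 \dist(\hx,\hx')^2\le K_bD^2 .
\end{equation}
Let $\mathbf 1$ be the all-ones vector. For $(\mathbf1,\rho)$ and $(\sqrt2\,\mathbf1,\rho_1)$, the second moments differ by $\I$, and $D^2\le2(2b+1)$. So $K_b\ge(\sqrt2-1)^2/2\ge1/12$.

For $(\mathbf1,\rho)$ and $(e^{\iota t\theta},\rho)$, formula~\eqref{eqn:moments} gives $D^2\le3t^2\cE(\theta)$. Let $\ell[k]=k$, and let $\Pi$ be the orthogonal projection onto $\ell^\perp$. As $t\to0$, the minimizer in~\eqref{eqn:dist} has $s=1$ and $\varphi=O(t)$ modulo $2\pi$, as the entries $k=0,1$ show. Hence $\dist(\mathbf1,e^{\iota t\theta})/|t|\to\|\Pi\theta\|$. By~\eqref{eqn:twopoint},
\begin{equation}\label{eqn:Pi}
 \|\Pi\theta\|\le R:=\sqrt{3K_b\,\cE(\theta)} .
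\end{equation}

It remains to bound the linear part in $\theta=\alpha\ell+\Pi\theta$. Assume that $\alpha\ne0$. The function $h(y)=\frac{\alpha b}{\pi}\sin\frac{\pi y}{\alpha b}$ is odd and $1$-Lipschitz, so~\eqref{eqn:Pi} gives $\|\Pi h(\theta)\|\le R$. The sequence $z=h(\alpha\ell)$ is within $R$ of $h(\theta)$, and so $\|\Pi z\|\le2R$.

Write $z=\beta\ell+\Pi z$. On $\{0,\ldots,b\}$, the sequence $z$ is invariant under $k\mapsto b-k$. So the antisymmetric part of $\Pi z$ there is $-\beta(k-b/2)$. Since $\sum_{k=0}^b(k-b/2)^2\ge\frac14\sum_{k=0}^bk^2$ and both sequences are odd, we get $\|\beta\ell\|\le2\|\Pi z\|$. Thus $\|z\|\le6R$. Finally, $\|z\|^2=\alpha^2b^3/\pi^2$ and $\|\ell\|^2\le2b^3$. Hence $\|\alpha\ell\|\le\sqrt2\,\pi\|z\|\le27R$, and $\|\theta\|\le28R$.
\end{proof}

\begin{lemma}\label{lem:fourier}
For $2\le m\le B$, we have $\lambda_m\ge\Delta_m/729$.
\end{lemma}

\begin{proof}
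Let $f[0],\ldots,f[2m-1]$ be a palindrome. We approximate $f$ by a periodic sequence, with a period that depends on $f$. Let $q$ be the largest minimizer of $\|\nabla_df\|/d$ over $1\le d\le m$. Since $\|\nabla_{2d}f\|\le2\|\nabla_df\|$, we have $q>m/2$. With $g=\nabla_qf$,
\begin{equation}\label{eqn:q}
 (d/q)\|g\|\le\|\nabla_df\|,\qquad1\le d\le m .
\end{equation}
Let $F$ be the $q$-periodic sequence with $F[k]=\frac kqf[k]+(1-\frac kq)f[k+q]$ for $0\le k<q$. Each residue class modulo $q$ has at most four points in $\{0,\ldots,2m-1\}$. On a class, $F$ is an average of values of $f$, so $|F-f|$ is at most the sum of at most three values of $|g|$ from that class. Hence $\|F-f\|\le\sqrt{12}\,\|g\|$.

Let $\|\cdot\|_q$ denote the norm over one period. We claim that
\begin{equation}\label{eqn:periodic}
 \|\nabla_dF\|_q\le8\|\nabla_df\|,\qquad1\le d\le m .
\end{equation}
Suppose first that $d\le q$. For $0\le k<q-d$,
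\[
 \nabla_dF[k]=\tfrac kq\nabla_df[k]+\big(1-\tfrac kq\big)\nabla_df[k+q]-\tfrac dq\,g[k+d].
\]
For $q-d\le k<q$, put $k'=k+d-q$. Then
\[
 \nabla_dF[k]=\nabla_df[k]-\tfrac{k'}q\,g[k']-\big(1-\tfrac kq\big)g[k],
\]
and both coefficients of $g$ have modulus at most $d/q$. Together, these identities give $\|\nabla_dF\|_q\le\|\nabla_df\|+2(d/q)\|g\|$. If instead $q<d\le m$, then $k+d<2m$ for $0\le k<q$, and so
\[
 \|\nabla_dF\|_q\le\|\nabla_df\|+2\|F-f\|\le\|\nabla_df\|+7\|g\| .
\]
In both cases, \eqref{eqn:periodic} follows from~\eqref{eqn:q}.

Expand $F$ in the frequencies $2\pi l/q$. Let $F_0$ be the part at frequency $0$ and, if $q$ is even, at frequency $\pi$. Up to sign and modulo $2\pi$, all other frequencies lie in $[2\pi/q,\pi-\pi/q]\subset[\pi/B,\pi-\pi/B]$. Parseval's identity and~\eqref{eqn:periodic} give
\[
 \Delta_m\|F-F_0\|_q^2\le64\,\cE(f).
\]
Taking $t=\pi/B$ in~\eqref{eqn:Delta} and using~\eqref{eqn:q}, we also get
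\[
 \Delta_m\|g\|^2\le\sum_{d\le m}|r_d|^2(\pi d/B)^2\|g\|^2\le\pi^2\cE(f).
\]
The sequence $(-1)^k$ is orthogonal to every palindrome of even length, so $\Var f\le\|f-F_0\|^2$. Therefore
\[
 \sqrt{\Delta_m\Var f}\le\sqrt{\Delta_m}\,\big(\sqrt{12}\,\|g\|+2\|F-F_0\|_q\big)\le27\sqrt{\cE(f)} .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}, part 1]
Assume that $K_b<\infty$. Let $m=B+1-\lceil(B-b)/2\rceil$. Then $2B/3\le m\le B\le2b$, and both $B+1-m$ and $m-b$ are at least $(B-b)/2$. Put $q=2(m-b)-1$, so that $m-b\le q<2b$.

Let $f$ be a real even function on $H_m$. For odd $j\le q$, define
\[
 \theta_j[k]=f(k+j/2)-f(k-j/2),\qquad|k|\le b .
\]
This sequence is odd, and $\cE(\theta_j)\le4\cE(f)$. By Lemma~\ref{lem:lower}, $\|\theta_j\|\le R:=C\sqrt{K_b\,\cE(f)}$.

Let $f_0$ be the restriction of $f$ to $H_b$. Then $\|\nabla_jf_0\|\le R$ for odd $j\le q$, and hence $\|\nabla_jf_0\|\le2R$ for all $j\le q$. By~\eqref{eqn:band}, $\Var f_0\le128(b/q)^2R^2$. For $b<y<m$, we have $f(y)=\theta_q[y-q/2]+f_0(y-q)$, and $f$ is even. It follows that
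\[
 \sqrt{\Var f}\le3\sqrt{\Var f_0}+2R\le C(b/q)R .
\]
Thus $\lambda_m\ge c\,((B-b)/B)^2/K_b$. Since $K_b\ge1/12$, a bound of the same form holds for $\min\{1,\lambda_m\}$. Substituting it into~\eqref{eqn:Lambda} proves part 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:optimal}, part 2]
The second inequality follows from Lemma~\ref{lem:fourier} and~\eqref{eqn:Lambda}. For the first, let $t$ attain the minimum in $\Delta_{2B}$, and take $\theta[k]=\sin kt$ for $|k|\le B$. Then $\cE(\theta)\le N\Delta_{2B}$. Since $\sin t\ge2/B$,
\[
 \|\theta\|^2=\frac N2-\frac{\sin Nt}{2\sin t}\ge\frac N4 .
\]
Lemma~\ref{lem:lower} now gives $K_B\ge c/\Delta_{2B}$ and $K_B\ge1/12$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
By Theorem~\ref{thm:optimal} and the inequality $cK_B\le1/\Lambda_B(\rho)$, it suffices to find $m\in[2B/3,B]$ with $B+1-m\ge B/10$ and $\Delta_{2B}\le C\Delta_m$. In the first case, take $m=\max\{\lceil2B/3\rceil,\lfloor0.9B\rfloor\}$; then $\Delta_{2B}=\Delta_m$. In the second, take $m=\lceil2B/3\rceil$, and apply Lemma~\ref{lem:band} to $s_d=|1-e^{\iota dt}|$ with $K=3$. For every $t$,
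\[
 \sum_{m<d\le2B}|r_d|^2s_d^2\le27|r_m|^2\sum_{d\le m}s_d^2\le27\sum_{d\le m}|r_d|^2s_d^2 .
\]
Hence $\Delta_{2B}\le28\Delta_m$.
\end{proof}

\section{Proof of Theorem~\ref{thm:2D}}\label{app:2D}

Let $Y_k$, $M^{(k)}$, and $E_k$ be the $k$-th block rows of $Y$, $M$, and $E$, and let $\Pi_k=\I-b_kb_k^*$. The matrix $M^{(k)}$ has rank one, and $b_kb_k^*Y_k$ is a best rank-one approximation of $Y_k$. So $\|\Pi_kY_k\|_F\le\|E_k\|_F$, and $\|\Pi_kM^{(k)}\|_F\le2\|E_k\|_F$.

Define $z[k]=\|\hx_k\|\sgn(b_k^*\hx_k)$ and $\hx'_k=z[k]b_k$. Then $z[-k]=z[k]^*$, and $z$ is a 1-D signal with the same $P_{\min}$ and $P_{\max}$ as the image. Moreover,
\[
 \|\hx_k-\hx_k'\|^2=2\|\hx_k\|\big(\|\hx_k\|-|b_k^*\hx_k|\big)\le2\|\Pi_k\hx_k\|^2 .
\]
Since $\|\Pi_kM^{(k)}\|_F^2=\|\Pi_k\hx_k\|^2\sum_l|r_{k-l}|^2\|\hx_l\|^2$, summing over $k$ gives
\begin{equation}\label{eqn:2Dkey}
 \sum_{k,l}|r_{k-l}|^2\|\hx_k-\hx_k'\|^2\|\hx_l\|^2\le8\|E\|_F^2 .
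\end{equation}
The terms with $l=k$ show that $\|\hx-\hx'\|^2\le8\|E\|_F^2/P_{\min}$.

Let $M'$ have blocks $r_{k-l}\hx'_k\hx_l'^*$. Because $\|\hx_l'\|=\|\hx_l\|$, inequality~\eqref{eqn:2Dkey} gives $\|M-M'\|_F\le2\sqrt8\,\|E\|_F$. Thus $\|Y-M'\|_F\le7\|E\|_F$. Compression by the vectors $b_k$ does not increase the Frobenius norm. It maps $Y$ to $Y'$, and $M'$ to the debiased second moment of $z$. Theorem~\ref{thm:main} therefore bounds $\dist(z_\est,z)$, and~\eqref{eqn:main} follows from
\[
 \dist(\hx_\est,\hx)\le\dist(z_\est,z)+\|\hx-\hx'\| .
\]
With exact moments, $\hx'=\hx$ and $b_0^*M_1[0]=z[0]$, so the sign is also correct.\hfill$\square$

\end{document}
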